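\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\A}{{\mathbf A}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfu}{{\mathbf u}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfC}{{\mathbf C}}
\newcommand{\bfI}{{\mathbf I}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\bfU}{{\mathbf U}}
\newcommand{\bfV}{{\mathbf V}}
\newcommand{\bfW}{{\mathbf W}}
\newcommand{\bfY}{{\mathbf Y}}
\newcommand{\bfL}{{\boldsymbol\Lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eid}{\stackrel{d}{=}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lie}{\operatorname{Lie}}
\renewcommand{\Re}{\operatorname{Re}}
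\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[An inverse problem for random simplices]{When does the volume of a random simplex\\ determine an elliptical distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $2\le p\le n-1$, consider the simplex spanned by the origin and $p$ independent copies of a centred elliptical random vector in $\R^n$. If the semi-axes are distinct and the radius has finite moments of all real orders, then the law of the volume is shown to determine both the semi-axes and the radial law, among all centred elliptical distributions on $\R^n$. The only ambiguity is that for $n=2p$ the ellipsoid may be replaced by its polar. For almost every choice of semi-axes it suffices that the radius has one finite moment of order less than $-1$. A moment of order in $(-1,0)$ does not suffice, even for a bounded radius.
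\end{abstract}

\maketitle

\section{Introduction}

The volume of a simplex with random vertices is a classical object of geometric probability. For rotation invariant vertices there are exact formulas going back to Miles \cite{Miles}, and limit theorems in high dimensions were obtained in \cite{GKT,HJP}. Gusakova, Heiny and Th\"ale \cite{GHT} extended these limit theorems to elliptical distributions, under a condition on the shape matrix which was later relaxed in \cite{SL}. Their analysis starts from the fact that the logarithmic volume is the sum of a radial term and an independent term that depends only on the semi-axes of the ellipsoid.

In this paper we ask whether the two terms can be recovered from the law of their sum. By an elliptical random vector in $\R^n$ we mean
\begin{equation}\label{eq:model}
\bfx=R\A\bfu ,
\end{equation}
where $R>0$ is a random radius, $\bfu$ is independent of $R$ and uniform on the unit sphere, and $\A$ is a fixed $n\times n$ matrix, normalized by $|\det\A|=1$. Let $\X$ be the $p\times n$ matrix whose rows are independent copies of $\bfx$, and let $\Delta\X$ be the convex hull of these rows and the origin. \emph{Does the law of $\Vol_p(\Delta\X)$, for a single $p$, determine the law of $R$ and the singular values of $\A$?}

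For $p=1$ it does not, since $\bfx$ has the same length as a suitable spherical vector. For $p=n$ it does not either, since $\A$ enters only through $|\det\A|$. In between, one distribution on the half-line has to determine another one and $n-1$ further parameters. We prove the following for $2\le p\le n-1$.
\begin{itemize}
\item[(i)] If the singular values are distinct and $R$ has moments of all real orders, the answer is positive, except that for $n=2p$ one cannot distinguish $\A$ from $\A^{-1}$. The same holds for almost every $\A$ as soon as $\E R^{-q}<\infty$ for some $q>1$. Nothing is assumed about the competing elliptical law (Theorem~\ref{thm:main}).
\item[(ii)] The threshold $1$ is sharp. For each $q\in(0,1)$ and each $\A$ with sufficiently separated singular values, there is a bounded $R$ with $\E R^{-q}<\infty$ for which the volume has exactly the same law as for some spherical distribution (Theorem~\ref{thm:sharp}).
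\end{itemize}

The closest earlier results concern ellipsoids, with no unknown radial law. By a factorization of G\"otze, Gusakova and Zaporozhets \cite{GGZ}, the expected volume of the simplex is a multiple of the $p$-th intrinsic volume of the ellipsoid. Gusakova and Zaporozhets conjectured that the $n$ intrinsic volumes together determine an ellipsoid. This was proved for $n=3$ by Petrov and Tarasov \cite{PT} and recently for all $n$ by Myroshnychenko, Tatarko and Yaskin \cite{MTY2}. That theorem uses one moment for every $p$, whereas we observe only one $p$. The earlier theorem on dual volumes in \cite{MTY1} answers our question for constant $R$ and $p\in\{1,n-1\}$, even with repeated semi-axes; for $p=1$ see also \cite[Proposition~7.5]{Abas}. We know of no previous result for $2\le p\le n-2$, or for an unknown radial law.

Section~\ref{sec:results} contains the precise statements and their geometric consequences. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:sharp}. The appendices contain two lemmas on polynomials and the algebraic results that we quote.

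\section{Uniqueness theorems for the volume of elliptical simplices}\label{sec:results}

Throughout, $2\le p\le n-1$. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\A\A^\top$ and put $\ell_k=\log\lambda_k$, so that $\ell_1+\dots+\ell_n=0$. All objects attached to a second elliptical vector $\wt\bfx=\wt R\wt\A\bfu$ in $\R^n$, normalized in the same way, carry a tilde.

\subsection{Uniqueness for random simplices}
We work under either of the following assumptions, which concern $\bfx$ alone.
\begin{itemize}
\item[(A)] The eigenvalues $\lambda_1,\dots,\lambda_n$ are distinct, and $\E R^q<\infty$ for all $q\in\R$.
\item[(B)] The numbers $\ell_1,\dots,\ell_{n-1}$ are linearly independent over $\mathbb Q$, and $\E R^{-q}<\infty$ for some $q>1$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\bfx$ satisfy {\rm(A)} or {\rm(B)}, and let $\wt\bfx$ be any elliptical vector in $\R^n$. Then
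\begin{equation}\label{eq:equal}
\Vol_p(\Delta\X)\eid\Vol_p(\Delta\wt\X)
\end{equation}
if and only if $R\eid\wt R$ and one of the following holds:
\begin{enumerate}
\item[(i)] $\wt\lambda_k=\lambda_k$ for all $k$;
\item[(ii)] $n=2p$ and $\wt\lambda_k=1/\lambda_{n+1-k}$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
For every $q\in(0,1)$ there is $\theta=\theta(n,p,q)\in(0,1)$ with the following property. If $\lambda_{k+1}\le\theta\lambda_k$ for all $k<n$, then there are bounded radii $R,\wt R$ with finite moments of order $-q$ such that \eqref{eq:equal} holds for $\bfx=R\A\bfu$ and the spherical vector $\wt\bfx=\wt R\bfu$.
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[(1)] The independence condition in (B) holds for Lebesgue almost every $(\ell_1,\dots,\ell_{n-1})$. The moment condition holds whenever $\bfx$ has a density that is bounded near the origin, as for Gaussian, Student and uniform distributions. Theorem~\ref{thm:sharp} applies to an open set of spectra, so no exponent $q<1$ can be used in (B).
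\item[(2)] The critical values of the angular part of the log-volume are, up to a factor, the sums of $p$ of the $\ell_k$. Even with multiplicities, these sums need not determine the $\ell_k$. For example, this fails for $p=2$ whenever $n$ is a power of two \cite{SS}. Under (A), no such coincidence other than polarity carries over to the law of the volume.
\item[(3)] We do not settle the case in which both spectra have repeated eigenvalues, nor the endpoint $q=1$ in (B).
\end{enumerate}
\end{remark}

The radial law enters the Mellin transform of the volume as a $p$-th power, so it cannot account for a simple zero. The proof of Theorem~\ref{thm:main} reconstructs the spectrum from these zeros. Under (B), we find enough of them near the moment of order $-1$. Under (A), arbitrary rational relations between the $\ell_k$ are allowed, and we use the full asymptotic expansion of the Mellin transform. It is a linear combination of $p\times p$ minors of a fundamental matrix of a recurrence of order $n$, whose Galois group is $SL_n$ or $Sp_n$ up to scalars. The exception $n=2p$ then corresponds to the self-duality of $\bigwedge^p\C^n$. Our computation of the group, and the comparison of two such groups, adapt methods of Katz \cite{Katz1,Katz2}.

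\subsection{Uniqueness for random convex bodies and projections}
For a fixed convex body $\Sigma\subset\R^p$, the random body $\X^\top\Sigma$ studied in \cite{GHT} has volume $p!\Vol_p(\Sigma)\Vol_p(\Delta\X)$. Both theorems therefore hold for it without change. Constant radii give the following statement, in which $\mathcal E|\xi$ is the orthogonal projection of $\mathcal E$ onto a uniform random $p$-dimensional subspace $\xi$.

\begin{corollary}
Let $\mathcal E,\wt{\mathcal E}\subset\R^n$ be centred full-dimensional ellipsoids, and suppose that $\mathcal E$ has distinct semi-axes. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Vol_p(\mathcal E|\xi)\eid\Vol_p(\wt{\mathcal E}|\xi)$.
\item[(b)] The volume of the convex hull of $p+1$ independent uniform points has the same law for $\mathcal E$ and for $\wt{\mathcal E}$.
\item[(c)] $\wt{\mathcal E}$ is congruent to $\mathcal E$, or $n=2p$ and $\wt{\mathcal E}$ is congruent to the polar of $\mathcal E$, dilated to have the volume of $\mathcal E$.
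\end{enumerate}
\end{corollary}

\begin{proof}
If $\mathcal E$ is the image of the unit ball under $r\A$, then $\Vol_p(\mathcal E|\xi)$ is distributed as a fixed multiple of $r^pe^{Y/2}$, with $Y$ as in \eqref{eq:Y} below. By \eqref{eq:reduced}, the equivalence of (a) and (c) is Theorem~\ref{thm:main} for constant radii. By \cite[Theorem~1.1]{GGZ}, the log-volume in (b) is distributed as $\log\Vol_p(\mathcal E|\xi)$ plus an independent variable whose law does not depend on $\mathcal E$. The characteristic function of the second summand can be cancelled near $0$, and that of the first is entire. Hence (a) and (b) are equivalent.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Some notation}
The letter $S$ denotes a $p$-element subset of $\{1,\dots,n\}$, and $\ell_S=\sum_{k\in S}\ell_k$, $\lambda_S=e^{\ell_S}$. We write $\kappa$ for non-zero constants depending only on $n$ and $p$. Let $\bfL=\diag(\lambda_1,\dots,\lambda_n)$, let the columns of $\bfV$ be an orthonormal basis of $\xi$, and put
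\begin{equation}\label{eq:Y}
Y=\log\det(\bfV^\top\bfL\bfV),\qquad \varphi(s)=\E e^{sY},\qquad m(s)=\E R^{2s}.
\end{equation}
Since $Y$ is bounded, $\varphi$ is entire.

Let $\LL\subset\R$ be the group generated by all $\ell_k$ and $\wt\ell_k$. The group ring $\C[\LL]$ consists of the finite exponential sums $F(s)=\sum_{\gamma\in\LL}a_\gamma e^{\gamma s}$. The $\gamma$ with $a_\gamma\ne0$ are the \emph{frequencies} of $F$, and the distance between the extreme frequencies is its \emph{width}. We use the same words for
$$\mathcal A=\mathcal K[\LL],\qquad\text{where }\mathcal K=\C((s^{-1/2})).$$
Both rings are Laurent polynomial rings over a field, hence factorial.

A holomorphic function $f$ on the upper half-plane has the \emph{expansion} $\sum_{j\ge j_0}F_j(s)s^{-j/2}\in\mathcal A$, with $F_j\in\C[\LL]$, if this series is asymptotic to $f$ as $\Im s\to\infty$, uniformly for bounded $\Re s$. Expansions are unique. They are compatible with sums, products, differentiation and the shift $\tau f(s)=f(s+1)$. If $F=F_{j_0}\ne0$, we call $F$ the \emph{leading sum} of $f$.

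For a homomorphism $\chi:\LL\to\C^*$ put $F^\chi(s)=\sum_\gamma a_\gamma\chi(\gamma)e^{\gamma s}$. If $v_j\to\infty$ and $e^{i\gamma v_j}\to\chi(\gamma)$ for all $\gamma\in\LL$, then
\begin{equation}\label{eq:limit}
(s+iv_j)^{j_0/2}f(s+iv_j)\longrightarrow F^\chi(s)\qquad\text{locally uniformly on }\C.
\end{equation}
By Kronecker's theorem, such a sequence exists for every unitary $\chi$.

\subsection{Opening: Reduction to the zeros of $\varphi$}
Let $R_1,\dots,R_p$ be the radii of the rows of $\X$, and let $\bfU$ be the matrix whose rows are the corresponding copies of $\bfu$. The row space of $\bfU$ is uniform and independent of $\bfU\bfU^\top$. As in \cite{GGZ,GHT}, this gives
$$
\big(p!\Vol_p(\Delta\X)\big)^2\eid(R_1\cdots R_p)^2\,\det(\bfU\bfU^\top)\,e^Y
$$
with independent factors. The middle factor is a product of independent beta variables, so the characteristic function of its logarithm has no zeros. Thus \eqref{eq:equal} is equivalent to
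\begin{equation}\label{eq:reduced}
(R_1\cdots R_p)^2e^{Y}\eid(\wt R_1\cdots\wt R_p)^2e^{\wt Y}.
\end{equation}
By Jacobi's identity for complementary minors, $Y$ does not change if $(\bfL,\xi)$ is replaced by $(\bfL^{-1},\xi^\perp)$. Hence each of (i) and (ii) implies $Y\eid\wt Y$, which proves the ``if'' part.

For the rest of this section assume \eqref{eq:reduced}. Since $Y$ and $\wt Y$ are bounded, $R$ and $\wt R$ have finite moments of the same orders. Therefore $m^p\varphi=\wt m^p\wt\varphi$ on $\mathcal D$, where $\mathcal D=\C$ under (A) and $\mathcal D=\{-q/2<\Re s<0\}$ under (B). Comparing orders of vanishing modulo $p$, we obtain:
\begin{equation}\label{eq:zeros}
\text{every simple zero of $\varphi$ in $\mathcal D$ is a zero of $\wt\varphi$.}
\end{equation}
It suffices to deduce (i) or (ii) from \eqref{eq:zeros}. Indeed, then $\varphi=\wt\varphi$, so the positive functions $m,\wt m$ agree on an interval, and $R\eid\wt R$.

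\begin{lemma}\label{lem:phase}
For every spectrum, $\varphi$ has a non-zero expansion whose frequencies are among the $\ell_S$. If the eigenvalues are distinct, its leading sum is
\begin{equation}\label{eq:F}
F(s)=\kappa\sum_Sc_Se^{\ell_Ss},\qquad\text{where}\quad c_S^2=\prod_{k\in S,\ l\notin S}\Big(1-\frac{\lambda_l}{\lambda_k}\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The critical points of $Y$ on the Grassmannian are the $\bfL$-invariant subspaces. In a suitable orthonormal eigenbasis, such a subspace is the coordinate subspace of some $S$. Writing nearby subspaces as graphs of matrices $Z$, we have
$$
Y=\ell_S-\sum_{k\in S,\ l\notin S}\Big(1-\frac{\lambda_l}{\lambda_k}\Big)Z_{lk}^2+O(\|Z\|^4).
$$
The null directions of the Hessian are exactly those tangent to the critical set, so $Y$ is a Morse--Bott function.

By a partition of unity and the Morse--Bott lemma, $\varphi(s)$ is, up to a rapidly decreasing error, a finite sum of integrals $e^{\ell_Ss}\int_{\R^d}e^{s\mathfrak q(x)}a(x)\,dx$. Here $\mathfrak q$ is a non-degenerate quadratic form and $a$ is smooth with compact support. Stationary phase expands each integral in the powers $s^{-d/2-j}$, $j\ge0$. The coefficients do not depend on $\Re s$: by integration by parts, the integral of a cut-off monomial of degree $r$ is annihilated by $2s\frac{d}{ds}+d+r$, up to a rapidly decreasing error.

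The maximum of $Y$ is attained on a single connected critical manifold, so its contribution cannot cancel. For distinct eigenvalues all critical points are isolated, and the leading Gaussian integrals give \eqref{eq:F}.
\end{proof}

\subsection{Proof under assumption (B)}
Let $F$ and $\wt F$ be the leading sums of $\varphi$ and $\wt\varphi$. We regard them as regular functions on the torus $T=\operatorname{Hom}(\LL,\C^*)$, so that $F^\chi(s)$ is the value of $F$ at the point $\chi e^s:\gamma\mapsto\chi(\gamma)e^{\gamma s}$. By Lemma~\ref{lem:irred}, $F$ is irreducible. We claim that $F$ divides $\wt F$.

The differences $\ell_k-\ell_n$, $k<n$, are rationally independent, so a unitary character can take arbitrary values of modulus one on them. By Lemma~\ref{lem:asano} and homogeneity, $F^\chi(-1/2)=0$ for some unitary $\chi$. Note that $-1/2\in\mathcal D$ because $q>1$.

Among all zeros in $\mathcal D$ of all $F^\chi$ with $\chi$ unitary, choose a zero $s_0$ of $F^{\chi_0}$ of least multiplicity $\mu$. For $\chi\in T$ near $\chi_0$, the $(\mu-1)$-th derivative of $F^\chi$ has a unique zero $s(\chi)$ near $s_0$, and $s(\chi)$ is holomorphic in $\chi$. If $\chi$ is also unitary, Rouch\'e's theorem and the minimality of $\mu$ show that $s(\chi)$ is a zero of $F^\chi$ of multiplicity $\mu$.

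Put $E=\wt F$ if $\mu=1$, and $E=dF/ds$ if $\mu\ge2$. Then $E^\chi(s(\chi))=0$ for these unitary $\chi$. For $\mu\ge2$ this is clear, and for $\mu=1$ it follows from \eqref{eq:limit}, \eqref{eq:zeros} and Hurwitz's theorem. By the identity theorem, $F$ and $E$ vanish at $\chi e^{s(\chi)}$ for all $\chi\in T$ near $\chi_0$. The map $\chi\mapsto\chi e^{s(\chi)}$ has rank at least $\dim T-1$, so $E$ vanishes on an open piece of the hypersurface $\{F=0\}$. Hence $F$ divides $E$. But $F$ does not divide $dF/ds$, since the quotient would be constant while $F$ has several frequencies. So $\mu=1$, and the claim follows.

The Newton polytope of $\wt F$ in $\LL\otimes\R$ therefore has dimension at least $n-1$. Its vertices are among the $\wt\ell_S$, so $\wt\ell_1,\dots,\wt\ell_{n-1}$ are rationally independent as well. Thus $\wt F$ is irreducible, and it equals $F$ up to a unit. The Newton polytopes $\operatorname{conv}\{\ell_S\}$ and $\operatorname{conv}\{\wt\ell_S\}$ are then translates of each other. They coincide, because in both the vertices sum to zero.

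These polytopes are hypersimplices, with edge vectors $\ell_k-\ell_l$ and $\wt\ell_k-\wt\ell_l$, respectively. So the linear map $\ell_k\mapsto\wt\ell_k$ is an automorphism of the root system $A_{n-1}$, that is, $\wt\ell_k=\pm\ell_{\pi(k)}$ for a fixed sign and a permutation $\pi$. The plus sign gives (i). With the minus sign the hypersimplex is centrally symmetric, which forces $n=2p$ and gives (ii). \qed

\subsection{Middlegame: A recurrence and its Galois group}
The next two lemmas hold for every spectrum. With the multivariate gamma function $\Gamma_p$, put
$$
\psi(s)=\frac{\Gamma_p(s+n/2)}{\Gamma_p(s+(p+1)/2)}\,\varphi(s),\qquad
Q(t)=\prod_{k=1}^n(t-\lambda_k)=\sum_{j=0}^nQ_jt^j,\qquad b=\frac{n-p+1}2 .
$$
By Lemma~\ref{lem:phase} and Stirling's series, $\psi$ has a non-zero expansion $\Psi\in\mathcal A$.

Fix $c\in(0,1/\lambda_1)$. Let $\mathcal C$ be the circle with diameter $[0,1/c]$, traversed counterclockwise from $0$ to $0$, and let $\prec$ be the order along it. Using principal branches, set $Q(t)^{1/2}=t^{n/2}\prod_k(1-\lambda_k/t)^{1/2}$ and $w(t)=t^{s+b-1}Q(t)^{-1/2}$. For Laurent polynomials $h_1,\dots,h_p$ and large $\Re s$, define
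$$
\Omega(h_1,\dots,h_p)=\int_{t_1\prec\dots\prec t_p}\det\big(h_i(t_j)\big)\prod_{j=1}^pw(t_j)\,dt_j .
$$

\begin{lemma}\label{lem:loop}
For large $\Re s$ we have $\psi(s)=\kappa\,\Omega(1,t,\dots,t^{p-1})$.
\end{lemma}

\begin{proof}
Let $\bfS=\frac12\mathbf N\bfL\mathbf N^\top$, where $\mathbf N$ is a standard Gaussian $p\times n$ matrix. Then $\E(\det\bfS)^s=\varphi(s)\Gamma_p(s+n/2)/\Gamma_p(n/2)$. The Ingham--Siegel integral \cite{Ingham} states that
$$
\frac{(\det\bfS)^s}{\Gamma_p(s+(p+1)/2)}=\kappa\int e^{\tr(\bfW\bfS)}(\det\bfW)^{-s-(p+1)/2}\,d\mathbf T,\qquad\bfW=c\bfI+i\mathbf T,
$$
where $\mathbf T$ runs through the real symmetric $p\times p$ matrices. The integral converges absolutely for large $\Re s$. Take expectations, using $\E e^{\tr(\bfW\bfS)}=\prod_k\det(\bfI-\lambda_k\bfW)^{-1/2}$, and pass to the eigenvalues $z_j\in c+i\R$ of $\bfW$, ordered by their imaginary parts. This gives
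$$
\psi(s)=\kappa\int\prod_{i<j}(z_j-z_i)\prod_{j=1}^p\Big(z_j^{-s-(p+1)/2}\prod_{k=1}^n(1-\lambda_kz_j)^{-1/2}\Big)dz_j .
$$
Now substitute $z_j=1/t_j$.
\end{proof}

We use de Bruijn's Pfaffian formula \cite{dB} in the following form. Put $\mathbf f(t)=w(t)\sum_ih_i(t)e_i\in\C^p$. Along any path we have, in the exterior algebra of $\C^p$,
\begin{equation}\label{eq:debruijn}
\sum_{r\ge0}\int_{t_1\prec\dots\prec t_r}\mathbf f(t_1)\wedge\dots\wedge\mathbf f(t_r)=(1+I_1)\wedge\exp(I_2),
\end{equation}
where $I_1$ and $I_2$ are the terms $r=1,2$ on the left. Indeed, as functions of the endpoint both sides solve $y'=y\wedge\mathbf f$ with initial value $1$. The left-hand side is multiplicative under concatenation of paths. For the path $\mathcal C$, its coefficient of $e_1\wedge\dots\wedge e_p$ is $\Omega(h_1,\dots,h_p)$.

Consider the difference operator
$$
L=\sum_{j=0}^nQ_j\Big(s+b+\frac j2\Big)\tau^j
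$$
on the fraction field $\mathbb F$ of $\mathcal K[\log s][\LL]$. The elements of $\mathbb F$ fixed by $\tau$ are the complex numbers. To see this, write a fixed element as a reduced fraction with leading coefficient $1$ and top frequency $0$ in the denominator. Numerator and denominator are then fixed. They are constant because, for $a\in\mathcal K\setminus\{0\}$, the series $\tau a/a$ starts with $1$ and $\tau a-a$ has no term in $1/s$.

\begin{lemma}\label{lem:minors}
The equation $Ly=0$ has $\C$-linearly independent solutions $y_k\in e^{\ell_ks}\mathcal K[\log s]$, $1\le k\le n$. There are $\omega_S\in\C$ such that
\begin{equation}\label{eq:minors}
\Psi=\sum_S\omega_S\det(\tau^iy_k)_{0\le i<p,\ k\in S}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ be a root of $Q$ of multiplicity $\mu$. Differentiating the identity $Lt^s=t^s((s+b)Q+tQ'/2)$ in $t$ at $\lambda$ shows that $s^i\lambda^s$ is a solution for $0\le i\le\mu-2$.

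For one more solution, put $t=\lambda e^{-x}$ and expand $t^b|Q(t)|^{-1/2}$ in powers $x^{\alpha-1}$ as $x\downarrow0$. Replace $x^{\alpha-1}$ by $\lambda^s\Gamma(\alpha)s^{-\alpha}$, taking the constant term of the Laurent series in $\alpha$ at a pole. This formal Laplace transform turns multiplication by $t$ into $\tau$. On positive powers of $x$ it turns $d/dx$ into multiplication by $s$. Since
$$
\Big((s+b)Q+\frac{tQ'}2\Big)t^b|Q|^{-1/2}=\pm\Big(s-\frac d{dx}\Big)\big(t^b|Q|^{1/2}\big),
$$
the transform is a solution. Its leading term is a multiple of $\lambda^ss^{\mu/2-1}$ for odd $\mu$ and of $\lambda^ss^{\mu/2-1}\log s$ for even $\mu$, so it is independent of the previous ones.

Let $M$ be the quotient of the operator ring $\C(s)[\tau^{\pm1}]$ by the left ideal generated by $L$. Identifying $\tau^j$ with $t^j$, it is the $n$-dimensional space of Laurent polynomials over $\C(s)$ modulo the polynomials
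$$
h=\sum_jQ_j\Big(s+i+b+\frac j2\Big)t^{i+j},\qquad i\in\Z .
$$
These satisfy $hw=\frac d{dt}(t^{s+b+i}Q^{1/2})$. Suppose that $h_1=h$ and that $\Re s$ is large. Then the coefficient of $e_1$ in $I_1$ vanishes, and that of $e_1\wedge e_j$ in $I_2$ is $2\int_{\mathcal C}t^{2s+2b+i-1}h_j(t)\,dt=0$. By \eqref{eq:debruijn}, $\Omega$ vanishes. Thus $\Omega$ defines a $\C(s)$-linear map on $\bigwedge^pM$, and this map commutes with $\tau$.

Let $P$ be an operator of least order $r$ annihilating $v=1\wedge t\wedge\dots\wedge t^{p-1}\in\bigwedge^pM$. By Lemma~\ref{lem:loop} and analytic continuation, $P\psi=0$, and hence $P\Psi=0$. The matrix $\bfY=(\tau^iy_k)_{0\le i<n,\,1\le k\le n}$ is invertible, because the $y_k$ are independent over the constants of $\mathbb F$. Its $p\times p$ minors therefore define $\tau$-equivariant maps $\bigwedge^pM\to\mathbb F$ that form an $\mathbb F$-basis of all $\C(s)$-linear maps. Restricting them to the span of $v,\tau v,\dots,\tau^{r-1}v$, we see that the minors in \eqref{eq:minors} span an $r$-dimensional space of solutions of $P$. This is the whole solution space in $\mathbb F$.
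\end{proof}

From now on we assume (A). Write $\tau\bfY=\bfC\bfY$, where $\bfC$ is the companion matrix of $L$. Let $\mathcal R\subset\mathbb F$ be the $\C(s)$-algebra generated by the entries of $\bfY,\wt\bfY$ and the inverses of their determinants. By (F1) in Appendix~\ref{app:algebra}, there are a Galois group $G\subset GL_n(\C)\times GL_n(\C)$ and matrices $\bfB,\wt\bfB\in GL_n(\C(s))$ such that
\begin{equation}\label{eq:torsor}
\mathcal R\cong\C(s)\otimes\C[G],\qquad\bfY=\bfB g,\qquad\wt\bfY=\wt\bfB\wt g,
\end{equation}
where $(g,\wt g)$ are the coordinates on $G$. The group is connected, since $\mathcal R$ is a domain. Let $G_1,G_2$ be its two projections. For $u\in\C$, the automorphisms $e^{\gamma s}\mapsto e^{\gamma u}e^{\gamma s}$ commute with $\tau$. Therefore
\begin{equation}\label{eq:D}
(D,\wt D):=\big(\diag(\ell_1,\dots,\ell_n),\ \diag(\wt\ell_1,\dots,\wt\ell_n)\big)\in\Lie G .
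\end{equation}

\begin{proposition}\label{prop:group}
The derived group $G_0$ of $G_1$ is $SL_n$ or a symplectic group $Sp_n\subset GL_n$, and $G_1\subset\C^*G_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: irreducibility.} Put $w_0=t^bQ^{-1/2}$. Let $\tau$ act on $\mathcal N=\C[t^{\pm1},Q^{-1}]w_0$ as multiplication by $t$, and let $s$ act as $-t\,d/dt$. A non-zero submodule is a $\C[t^{\pm1}]$-module closed under differentiation. At each point of $\C^*$ where $Q\ne0$, it therefore contains a non-vanishing element. At each root of $Q$ all orders lie in $\frac12+\Z$, so it contains elements of arbitrarily negative order. Hence it equals $\mathcal N$. Thus $\mathcal N$ is simple, and its localization $\C(s)\otimes_{\C[s]}\mathcal N$ is simple or zero.

We have $Lw_0=0$. On the other hand, there is no relation $\sum_{i\le r}s^iP_i(t)w_0=0$ with polynomials $P_i$ of degree less than $n$ and $P_r\ne0$, because the most singular terms would give $P_r(\lambda_k)=0$ for all $k$. So $M$ embeds in the localization and is simple. By (F1), $G_1$ acts irreducibly. It is therefore reductive, $G_0$ is semisimple and irreducible, and $G_1\subset\C^*G_0$.

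\emph{Step 2: a one-parameter subgroup.} Put $s=-b+\varepsilon$. The matrices $\bfC_j=\bfC(s+j)$, $j\in\Z$, propagate the recurrence
\begin{equation}\label{eq:rec}
\sum_{i=0}^nQ_i\Big(\varepsilon+j+\frac i2\Big)x_{j+i}=0 .
\end{equation}
They lie in $GL_n(\C[[\varepsilon]])$, with at most two exceptions. The matrix $\bfC_0$ has elementary divisors $(\varepsilon,1,\dots,1)$, and for even $n$ the matrix $\bfC_{-n/2}$ has elementary divisors $(1,\dots,1,\varepsilon^{-1})$. Let $\Pi=\bfC_N\cdots\bfC_{-N}$ with $N$ large. For odd $n$, its elementary divisors are $(\varepsilon,1,\dots,1)$. For even $n$ they are $(\varepsilon,1,\dots,1,\varepsilon^{-1})$, provided that $\Pi$ has a pole.

To see that it has one, take the solution of \eqref{eq:rec} with $x_{-n/2}=1$ and $x_j=0$ for $|j|<n/2$. It is regular at $\varepsilon=0$ for $j<n/2$, it has a pole at $j=n/2$, and all its poles are simple. If $\Pi$ were regular, $n$ consecutive residues would vanish somewhere beyond $n/2$. Let $r_j$, $j\ge n/2$, be the last non-zero residue before them. Then \eqref{eq:rec} gives $Q_0\,j\,r_j=0$, a contradiction.

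By (F1), $\bfB(s+N+1)^{-1}\Pi\,\bfB(s-N)$ lies in $G_1(\C((\varepsilon)))$. For large $N$ it has the same elementary divisors as $\Pi$. By (F2), $\Lie G_1$ contains a conjugate of $\diag(1,0,\dots,0)$ if $n$ is odd, and of $\diag(1,0,\dots,0,-1)$ if $n$ is even. By (F3), $G_0=SL_n$, or $n$ is even and $G_0$ is $Sp_n$ or $SO_n$.

\emph{Step 3: the orthogonal group does not occur.} Suppose that $n=2\nu$ and $G_0=SO_n$. The traceless matrix $D$ lies in $\Lie G_0$, so its spectrum is symmetric about $0$ and $Q_j=Q_{n-j}$. The equation $Ly=0$ then reads $\sum_{x'}k(x,x')y(x')=0$ for $x\in s+\Z$, with the symmetric kernel
$$
k(x,x')=Q_{\nu+x'-x}\Big(\frac{x+x'-\nu}2+b\Big),\qquad|x-x'|\le\nu .
$$
For two solutions $y,z$, the Green form
$$
\sum_{i\le0<j}k(s+i,s+j)\big(y(s+i)z(s+j)-z(s+i)y(s+j)\big)
$$
is therefore fixed by $\tau$, and so is a complex number. This defines a $G_1$-invariant alternating form on the solution space. The form is non-zero, because it involves only $n$ consecutive values and $\bfY$ is invertible. But $SO_n$ preserves no such form.
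\end{proof}

Let $\Bbbk$ be an algebraic closure of $\C(s)$. By a \emph{matrix coefficient} we mean a function $g\mapsto\alpha(g\omega)$, where $\omega\in\bigwedge^p\Bbbk^n$ and $\alpha$ is a linear form on this space.

\begin{lemma}\label{lem:coeff}
Every matrix coefficient is constant or irreducible in $\Bbbk[G_0]$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the variety of matrices of rank at most one in $\Lie G_0$. For both $SL_n$ and $Sp_n$, it is irreducible and spans $\Lie G_0$, and $\bfI+uX\in G_0$ for all $X\in\mathcal X$ and $u\in\Bbbk$. For a matrix coefficient $f$, the polynomial $u\mapsto f(g(\bfI+uX))$ has degree at most one. For any non-constant regular function, the corresponding polynomial is non-constant for $(g,X)$ in a non-empty open subset of $G_0\times\mathcal X$. A product of two non-constant functions would thus give degree at least two for some $(g,X)$.
\end{proof}

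\subsection{Endgame: Proof under assumption (A)}
Let $H$ be the derivation that multiplies the term of frequency $\gamma$ by $\gamma$. We first turn \eqref{eq:zeros} into algebra, by an asymptotic version of Ritt's division argument \cite{Ritt}.

\begin{lemma}\label{lem:divide}
In $\mathcal A$, the element $\Psi$ divides a power of $\wt\Psi\cdot H\Psi$.
\end{lemma}

\begin{proof}
The leading sum of $\psi$ is the sum $F$ from \eqref{eq:F}. The largest and the smallest $\ell_S$ are each attained only once, so $F$ and $\Psi$ have the same width $\delta>0$. No $F^\chi$ has a zero of multiplicity $N=\binom np$ or more. By \eqref{eq:limit} and the compactness of the group of unitary characters, the same is true of $\psi$ high enough in any given vertical strip. By \eqref{eq:zeros}, the function $f=(\wt\psi\,\psi')^N$ is divisible by $\psi$ there.

Long division, starting from the highest frequency, writes the expansion of $f$ as $\Psi\Theta+\Xi$ with $\Theta,\Xi\in\mathcal A$, where $\Xi$ is zero or has width less than $\delta$. Suppose that $\Xi\ne0$, and let $E$ be its leading sum. For a sufficiently long truncation $\Theta_*$ of $\Theta$, the function $f-\psi\Theta_*$ has leading sum $E$ and is still divisible by $\psi$. By \eqref{eq:limit} with $\chi=1$ and Hurwitz's theorem, $E/F$ is entire. This is impossible, since a non-zero exponential sum of width $\delta'$ has $\delta'v/(2\pi)+O(1)$ zeros with $0<\Im s<v$. Hence $\Psi$ divides $(\wt\Psi\Psi')^N$.

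Let $P$ be an irreducible factor of $\Psi$, normalized so that its term of highest frequency is $1$. Then $P'$ is non-zero and has smaller width, so $P$ does not divide $P'$. If $P$ divides $\Psi'$, it follows that $P^2$ divides $\Psi$, and then $P$ divides $H\Psi$. Thus every irreducible factor of $\Psi$ divides $\wt\Psi\cdot H\Psi$.
\end{proof}

Let $\Psi_0$ be the term of highest frequency in $\Psi$. By \eqref{eq:minors} and \eqref{eq:torsor}, the elements $\Psi,\Psi_0,H\Psi$ correspond to non-zero matrix coefficients $f(g),f_0(g),f_H(g)$, and $\wt\Psi$ corresponds to a non-zero matrix coefficient $\wt f(\wt g)$. The ring $\mathcal R$ is graded by frequency, and long division by $\Psi$ requires only the inverse of $\Psi_0$. So Lemma~\ref{lem:divide} shows that $f$ divides a power of $f_0f_H\wt f$ in $\mathcal R$. Consequently,
\begin{equation}\label{eq:incl}
(g,\wt g)\in G(\Bbbk),\quad f(g)=0,\quad f_0(g)f_H(g)\ne0\qquad\Longrightarrow\qquad\wt f(\wt g)=0 .
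\end{equation}

Matrix coefficients are homogeneous of degree $p$, so a linear relation between them on $G_0$ extends to $G_1$. The operator $H$ acts on them as differentiation along $D\in\Lie G_0$, and $f$ is not an eigenfunction of $H$, because $\delta>0$. Hence, on $G_0$, the function $f$ is non-constant and is proportional neither to $f_0$ nor to $f_H$. By Lemma~\ref{lem:coeff} and (F4), the set
$$
\mathcal Z=\{g\in G_0(\Bbbk):f(g)=0,\ f_0(g)f_H(g)\ne0\}
$$
is dense in the irreducible hypersurface $\{f=0\}$ of $G_0$.

Suppose that $G$ contains $G_0\times\{\bfI\}$. Take a point of $G(\Bbbk)$ with $\wt f(\wt g)\ne0$. Without changing $\wt g$, we can move $g$ to a scalar multiple of a point of $\mathcal Z$, which contradicts \eqref{eq:incl}. As $\Lie G_0$ is simple, the ideal $\{X:(X,0)\in\Lie G\}$ of $\Lie G_1$ must therefore consist of scalars. So there is a surjective homomorphism
$$\pi:\Lie G_2\to\Lie G_0$$
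that sends $\wt X$ to the traceless part of $X$ whenever $(X,\wt X)\in\Lie G$.

By Levi's theorem, $\pi$ has a section. By (F4), any section is equivalent to the standard representation or its dual. In particular, $\Lie G_2$ acts irreducibly and is reductive. We may therefore choose the section to have an ideal as its image. Then $\ker\pi$ commutes with this ideal and consists of scalars. Since $\wt D$ is traceless and $\pi(\wt D)=D$ by \eqref{eq:D}, the section maps $D$ to $\wt D$.

If the section is equivalent to the standard representation, as it always is for $Sp_n$, then $\wt D$ is conjugate to $D$ and (i) holds.

Otherwise $G_0=SL_n$ and $\wt D$ is conjugate to $-D$, and it remains to show that $n=2p$. The derived group of $G$ consists of the pairs $(g,Kg^{-\top}K^{-1})$, $g\in SL_n$, for a fixed matrix $K$, and $G$ is generated by it and by pairs of scalars. On this copy of $SL_n$, the function $\wt f$ is therefore a non-zero coefficient of the dual of $\bigwedge^p$. It vanishes on $\mathcal Z$ by \eqref{eq:incl}. Lemma~\ref{lem:coeff}, composed with $g\mapsto g^{-\top}$, shows that it is irreducible, so it is proportional to $f$. Coefficients of inequivalent irreducible representations are linearly independent. Hence $\bigwedge^p$ is equivalent to its dual $\bigwedge^{n-p}$, which means that $n=2p$. This gives (ii) and completes the proof of Theorem~\ref{thm:main}. \qed

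\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Fix $\eta\in(q/2,1/2)$ and put $\lambda_*=\lambda_1\cdots\lambda_p$. We show that $\varphi$ has no zeros in $\Re s\ge-\eta$, and then absorb $\varphi^{1/p}$ into the radial law.

\begin{lemma}\label{lem:free}
If $\theta$ is small enough and $\lambda_{k+1}\le\theta\lambda_k$ for all $k<n$, then $|\lambda_*^{-s}\varphi(s)|(1+|s|)^{p(n-p)/2}$ is bounded above and bounded away from zero on $\Re s\ge-\eta$.
\end{lemma}

\begin{proof}
Put $\lambda_{n+1}=0$ and $J_k(z)=\int_{\lambda_{k+1}}^{\lambda_k}t^{z+b-1}|Q(t)|^{-1/2}dt$. In Lemma~\ref{lem:loop}, contract $\mathcal C$ onto the two sides of $[0,\lambda_1]$, and apply \eqref{eq:debruijn} to each of the $2n$ resulting segments. The two passages over $(\lambda_{k+1},\lambda_k)$ have opposite directions, and on them $Q^{-1/2}=(\pm i)^k|Q|^{-1/2}$. Their factors $\exp(I_2)$ are therefore inverse to each other. Being central, they cancel. What remains is
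\begin{equation}\label{eq:periods}
\psi(s)=\sum_S\epsilon_S\det\big(J_k(s+p-j)\big)_{k\in S,\ 1\le j\le p},
\end{equation}
with constants $\epsilon_S$ that depend only on $n,p,S$. This identity extends analytically to $\Re s>-1$. Moreover $\epsilon_{\{1,\dots,p\}}\ne0$, because $\psi(s)^{1/s}\to\lambda_*$ as $s\to+\infty$, while the term indexed by $S$ is $O(\lambda_S^s)$.

Now let $\Re s=-\eta$ and $\theta\to0$. All estimates are uniform in $\Im s$ and in the spectrum. For $z\in\{s,\dots,s+p-1\}$ put $\zeta=z+(k-p+1)/2$, and note that $2\Re\zeta\notin\Z$. The integrand of $J_k(z)$ equals
$$
(\lambda_1\cdots\lambda_k)^{-1/2}\,t^{\zeta-1}\sum_{i,j\ge0}\alpha_i\beta_j\Big(\frac t{\lambda_k}\Big)^i\Big(\frac{\lambda_{k+1}}t\Big)^j,
$$
where only $j=0$ occurs if $k=n$. The generating functions of $(\alpha_i)$ and, for $k<n$, of $(\beta_j)$ are $(1-x)^{-1/2}$ times functions that tend to $1$ uniformly on $|x|\le2$. So both sequences equal $(1+o(1))a_i$ uniformly in $i$, where $a_i=4^{-i}\binom{2i}i$. Termwise integration, with $r=\lambda_{k+1}/\lambda_k$, gives
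$$
J_k(z)=(\lambda_1\cdots\lambda_k)^{-1/2}\sum_{i,j}\alpha_i\beta_j\frac{\lambda_k^\zeta r^j-\lambda_{k+1}^\zeta r^i}{\zeta+i-j}.
$$
With the beta function $\mathrm B$, we have $\sum_ia_i/(\zeta+i)=\mathrm B(\zeta,\frac12)$, whose modulus is of exact order $|\zeta|^{-1/2}$. Also $\sum_ia_i/|\pm\zeta+i-j|=O((1+j)|\zeta|^{-1/2})$. Hence
\begin{equation}\label{eq:J}
J_k(z)=(\lambda_1\cdots\lambda_k)^{-1/2}\Big(\lambda_k^\zeta\,\mathrm B(\zeta,\tfrac12)(1+o(1))+\lambda_{k+1}^\zeta\,O(|\zeta|^{-1/2})\Big),
\end{equation}
where the second term is absent for $k=n$.

Insert \eqref{eq:J} into \eqref{eq:periods} and expand. Each term is specified by $S$, a permutation $\pi$, and a choice of endpoints $t_1\ge\dots\ge t_p>0$ of the $p$ intervals, which satisfy $t_j\le\lambda_j$. Its modulus is
$$
O(|s|^{-p/2})\prod_{j=1}^pt_j^{\,p-\pi(j)}\rho(t_j),\qquad\rho(t)=t^{b-\eta}\prod_{l=1}^n\max(t,\lambda_l)^{-1/2}.
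$$
The product is largest for $\pi=\mathrm{id}$. On $(0,\lambda_j]$, the function $t^{p-j}\rho(t)$ is continuous and piecewise a power of $t$ with exponent at least $\frac12-\eta>0$. So every term with some $t_j\ne\lambda_j$ is smaller, by a factor $O(\theta^{1/2-\eta})$, than the term with all $t_j=\lambda_j$ and $\pi=\mathrm{id}$. If all $t_j=\lambda_j$, then $S=\{1,\dots,p\}$, and $\pi\ne\mathrm{id}$ costs a factor $O(\theta)$. Therefore
$$
\psi(s)=\kappa\,\lambda_*^s\prod_{j=1}^p\mathrm B\big(s+\tfrac j2,\tfrac12\big)\,(1+o(1)),\qquad\Re s=-\eta .
$$
The quotient of $\psi$ by this main term is holomorphic on $\Re s\ge-\eta$. It grows at most polynomially there, since $Y\le\log\lambda_*$. For small $\theta$ it is within $1/2$ of $1$ on the boundary line, and by the Phragm\'en--Lindel\"of principle also on the whole half-plane. Stirling's formula finishes the proof.
\end{proof}

By Lemma~\ref{lem:free}, the root $\Phi(s)=\big(\lambda_*^{\eta-s}\varphi(s-\eta)\big)^{1/p}$ with $\Phi(\eta)=1$ is holomorphic on $\Re s\ge0$. It is positive on the real axis, and $|\Phi(s)|$ is of exact order $(1+|s|)^{-(n-p)/2}$. For an integer $N\ge3$, the function $s^{-N}\Phi(s)$ is thus the Laplace transform of the real function
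$$
h(y)=\frac1{2\pi i}\int_{\Re s=x}e^{sy}s^{-N}\Phi(s)\,ds,\qquad y>0,
$$
where $x>0$ is arbitrary. As in the Post--Widder inversion formula, take $x=N/y$. Then
$$
h(y)=\frac{y^{N-1}}{(N-1)!}\int_\R K_N(v)\,\Phi\big(x(1+iv)\big)\,dv,\qquad K_N(v)=\frac{(N-1)!\,e^N}{2\pi N^{N-1}}\,\frac{e^{iNv}}{(1+iv)^N}.
$$
Here $\int K_N=1$ and $|K_N(v)|\le C\sqrt N(1+v^2)^{-N/2}$. The two-sided bound on $|\Phi|$, together with Cauchy's estimate on the disc $|s-x|\le x/2$, gives $|\Phi(x(1+iv))/\Phi(x)-1|\le C|v|$ for all $x>0$ and $v\in\R$. So the last integral equals $\Phi(x)(1+O(N^{-1/2}))$, uniformly in $y$. Fix $N$ so large that $h>0$ on $(0,\infty)$.

Let $Z$ and $\wt Z$ have the probability densities $\eta^Ne^{-\eta y}y^{N-1}/(N-1)!$ and $\eta^Ne^{-\eta y}h(y)$ on $(0,\infty)$. Define bounded radii by $R^2=e^{-Z}$ and $\wt R^2=\lambda_*^{1/p}e^{-\wt Z}$. For $\Re s>-\eta$,
$$
m(s)=\Big(\frac\eta{\eta+s}\Big)^N,\qquad\wt m(s)=\lambda_*^{s/p}\,m(s)\,\Phi(s+\eta).
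$$
Both are finite at $s=-q/2$, and $\wt m^p=m^p\varphi$. This is \eqref{eq:reduced} with $\wt Y=0$. \qed

\appendix

\section{Two lemmas on multi-affine polynomials}

We write $z^S=\prod_{k\in S}z_k$.

\begin{lemma}\label{lem:asano}
Let the eigenvalues be distinct, and let $c_S$ be as in \eqref{eq:F}. Then $\sum_Sc_S\lambda_S^{-1/2}z^S$ has a zero with $|z_1|=\dots=|z_n|=1$.
\end{lemma}

\begin{proof}
Suppose not. The winding number of the polynomial in each variable is then constant on the torus, and equals $0$ or $1$. Whenever it is $1$, replace $z_k$ by $1/z_k$ and multiply by $z_k$. We obtain a multi-affine polynomial $P(z)=\sum_Ia_Iz^I$ with the same coefficients, relabelled, and with all winding numbers zero. By the argument principle, applied to one variable at a time, $P$ has no zero in the closed unit polydisc.

Then $\sum_Ia_I^2z^I$ has no zero there either \cite{Hink}. Indeed, if $a+bz+cz'+dzz'$ has no zero in the closed bidisc, setting $z=z'$ gives $|d|<|a|$, so $a+dz$ has no zero in the closed disc. This is Asano's contraction, and we apply it to each pair $(z_k,z_k')$ in $P(z)P(z')$. In particular,
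$$
0\ne\sum_Ia_I^2=\sum_S\frac{\lambda_S^{\,n-p-1}}{\prod_{k\in S,\,l\notin S}(\lambda_k-\lambda_l)} .
$$
As a function of free variables $\lambda_1,\dots,\lambda_n$, the right-hand side is symmetric, and its product with the Vandermonde determinant is a polynomial. So it is itself a polynomial. Being homogeneous of degree $-p$, it vanishes identically, a contradiction.
\end{proof}

\begin{lemma}\label{lem:irred}
If $\ell_1,\dots,\ell_{n-1}$ are rationally independent, then the sum $F$ in \eqref{eq:F} is irreducible in $\C[\LL]$.
\end{lemma}

\begin{proof}
Newton polytopes add under multiplication. So, up to units, the factors of $F$ have frequencies in the rational span of the differences $\ell_k-\ell_n$. It is thus enough to prove that the homogeneous Laurent polynomial $P=\sum_Sa_S(z^S)^N$ is irreducible, for every $N\ge1$ and all non-zero $a_S$.

We prove this for $n\ge3$ and $1\le p\le n-1$ by induction on $n$. Note that $P$ is a unit for $p\in\{0,n\}$ and a square-free non-unit for $(n,p)=(2,1)$. Write $P=z_n^NP_1+P_0$, where $P_1$ and $P_0$ have the same form with parameters $(n-1,p-1)$ and $(n-1,p)$. Both are square-free, and at least one is not a unit. They are coprime: if neither is a unit, they are irreducible, have different degrees, and are divisible by no variable. Eisenstein's criterion in $z_n$ or in $1/z_n$ now applies.
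\end{proof}

\section{Results from algebra}\label{app:algebra}

\begin{itemize}
\item[(F1)] \cite[Chapter~1, in particular Propositions~1.20--1.23]{vdPS}. Let $\bfC\in GL_d(\C(s))$, and let $\bfY$ be an invertible solution of $\tau\bfY=\bfC\bfY$ over a difference field extension of $\C(s)$ with constants $\C$. The $\C(s)$-automorphisms of $\mathcal R=\C(s)[\bfY,1/\det\bfY]$ that commute with $\tau$ form an algebraic group $G\subset GL_d(\C)$, acting on $\bfY$ from the right. There are $\bfB\in GL_d(\C(s))$ and an equivariant isomorphism $\mathcal R\cong\C(s)\otimes\C[G]$ with $\bfY=\bfB g$, and $\tau(\bfB)^{-1}\bfC\bfB\in G(\C(s))$. The group acts irreducibly if and only if the associated difference module is simple. For a block diagonal system, $G$ projects onto the groups of the blocks.
\item[(F2)] (Cartan decomposition \cite{IM}.) If $G$ is a connected reductive complex group, every element of $G(\C((\varepsilon)))$ equals $g_1\mu(\varepsilon)g_2$ with $g_1,g_2\in G(\C[[\varepsilon]])$ and an algebraic homomorphism $\mu:\C^*\to G$.
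\item[(F3)] (Kostant; see \cite[Theorems~1.1 and~1.2]{Katz1}.) Let $\mathfrak g\subset\mathfrak{sl}_n$ be semisimple and irreducible. If $\mathfrak g$ contains $\diag(n-1,-1,\dots,-1)$, then $\mathfrak g=\mathfrak{sl}_n$. If it contains $\diag(1,0,\dots,0,-1)$, then it is conjugate to $\mathfrak{sl}_n$, $\mathfrak{so}_n$ or $\mathfrak{sp}_n$.
\item[(F4)] Over an algebraically closed field of characteristic zero, the coordinate rings of $SL_n$ and $Sp_n$ are factorial, and their units are the non-zero constants. Every non-trivial representation of $\mathfrak{sl}_n$ or $\mathfrak{sp}_n$ of dimension at most $n$ is equivalent to the standard representation or its dual.
\end{itemize}

\end{document}
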